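# Condition-Free Exponential Convergence in Network-Constrained Smart Charging with Substitutable Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ price-taking electric vehicles that charge at $m$ buses over $n$ time intervals, under arbitrary convex joint constraints on the bus loads. A control unit knows these constraints, a convex supply cost, and bounds on the loads and on an equilibrium price. In each round it sends one price vector to every bus and observes only the aggregate response of that bus. We assume that the vehicle costs are strongly convex and that the intervals are gross substitutes. The latter holds for the standard convex battery model, with private efficiencies, state-of-charge limits and vehicle-to-grid operation. We construct a deterministic control law under which the responses to a reference price converge exponentially to the equilibrium, with a time constant of $O(n^7\log^4(mn))$ rounds. This constant does not depend on the population size, the curvature of the costs, or the number and geometry of the joint constraints. The bound counts communication rounds, not the computation at the control unit.

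## 1 Introduction

Price signals allow an operator to coordinate a large fleet of plug-in electric vehicles (PEVs) without knowing their costs or travel plans [2, 3]. Grammatico [1] showed that, in the absence of joint constraints, a Krasnoselskij iteration on the price converges exponentially, at a rate independent of the population size. The rate depends on the conditioning of the costs. That work closes with the problem of designing a control law under joint constraints, such as line limits and shared network resources.

With network constraints, every bus needs its own price, so there are $mn$ prices to find. Moreover, the demand may be almost insensitive to some of them. The question is whether fast, scalable convergence survives.

Convergent methods for games with joint constraints are available [4, 5]. Linear rates are known for full-rank equality constraints [6] and for classes of affine inequality constraints [7, 8]. These results cover more general games than ours, but their rates depend on the conditioning of the problem. Cutting-plane methods avoid condition numbers and can work from aggregate demand alone [9], but their round bounds are at least linear in $mn$. Dong et al. [10] reduce the total number of block queries in decomposable convex optimization to nearly linear in the total dimension. They choose the queries sequentially, so the resulting round bound still grows with the number of blocks.

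Our main contribution is a control law that reaches accuracy $\varepsilon$ in
$$O\big(n^7\log^4(mn)\,\log(1/\varepsilon)\big)$$
rounds, where $\varepsilon$ is relative to the price and load bounds. It applies to every known convex supply cost and joint constraint set, provided that the vehicle costs are strongly convex and the demand at each bus satisfies gross substitutability. To our knowledge, this is the first condition-free bound for this problem that is polylogarithmic in the network size.

The closest antecedent is the method of Axiotis et al. [11] for decomposable submodular set functions. It repeatedly replaces each residual component by a graph cut function, using an $O(n^2)$-factor approximation of Devanur et al. [12], and optimizes the resulting model. We adopt this principle of iterated local approximation, and Lemma 1 below is a continuous counterpart of the cut approximation. Our setting requires three further steps:

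- Private losses create a continuum of unknown exchange rates between intervals, so no graph describes a bus. We approximate each bus on coordinate planes, up to a small contraction of the prices.
- Costs are never observed, so the approximation must be certified from demand alone.
- The price regions must be rescaled and recentered at every stage. This keeps the length of a stage fixed as the accuracy increases.

Section 2 states the problem. Section 3 presents the control law and the convergence theorem. Section 4 gives an illustrative example, and Sections 5 and 6 conclude. The proofs are in the Appendix.

### Basic Notation

We write $x\cdot y$ for the inner product and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual norms. A *convex body* is a compact convex set with nonempty interior. Sums of sets are Minkowski sums; in particular, $X-X=\{x-x':x,x'\in X\}$. The normal cone of $C$ is $\mathrm N_C$, and $\varphi^*$ is the convex conjugate of $\varphi$.

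### Lattice Notation

The componentwise maximum and minimum are $x\vee y$ and $x\wedge y$. A *sublattice* is a set closed under both. A function $F$ is *submodular* if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$. For nonempty compact convex $X\subset\mathbb R^n$, let
$$\operatorname{lat}X:=\{p:\ \text{for all }j,l\in\{1,\dots,n\}\text{ there is }x\in X\text{ with }x_j\ge p_j,\ x_l\le p_l\}.$$

## 2 Semi-decentralized Smart Charging with Network Constraints

### 2.1 Problem Statement

There are $n\ge2$ intervals. The $N$ agents are partitioned into groups $I_1,\dots,I_m$, one for each bus. Given its bus price $p_b\in\mathbb R^n$, agent $i\in I_b$ responds with
$$u^i(p_b):=\arg\min_y\ f^i(y)+p_b\cdot y .$$
The private cost $f^i$ equals $+\infty$ outside the agent's charging constraints.

**Standing Assumption 1** (Strong convexity). Each $f^i$ is proper, closed and $q$-strongly convex for some $q>0$, and has bounded domain. □

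Define the aggregate response and surplus of bus $b$ by
$$A_b(p_b):=\frac1N\sum_{i\in I_b}u^i(p_b),\qquad F_b(p_b):=\frac1N\sum_{i\in I_b}\max_y\big(-p_b\cdot y-f^i(y)\big).$$
Then $F_b$ is convex and continuously differentiable, with $\nabla F_b=-A_b$. In one *round*, the control unit broadcasts $p=(p_1,\dots,p_m)$ and receives $A(p):=(A_b(p_b))_{b=1}^m$.

**Standing Assumption 2** (Gross substitutes). At each bus, raising the price of one interval does not lower the aggregate demand in any other interval. Equivalently, each $F_b$ is submodular. □

The equivalence is the usual characterization of submodularity by decreasing differences [14].

The network is described by a set $C\subset\mathbb R^{mn}$ of admissible bus loads and a supply cost $G:\mathbb R^{mn}\to\mathbb R$. We call $\bar p$ an *equilibrium price* if
$$A(\bar p)\in C,\qquad \bar p\in\partial G(A(\bar p))+\mathrm N_C(A(\bar p)).\tag{1}$$
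For example, $G(\sigma)=\frac a2|d+\sum_b\sigma_b|_2^2+p^0\cdot\sum_b\sigma_b$ gives the affine price $a(d+\sum_b\sigma_b)+p^0$ of [1]. The normal cone adds a congestion price.

**Standing Assumption 3** (Known network and bounds). The set $C$ is compact and convex, and $G$ is convex. The control unit knows $C$, $G$ and numbers $R,D>0$ such that:

- some equilibrium price satisfies $|\bar p|_\infty\le R$;
- $|\cdot|_1\le D$ on $C$ and on the domain of each $f^i$. □

Since the responses are bounded, a closed unbounded $C$ can be intersected with a large ball. We fix $\bar p$ as above and write $\bar u^i:=u^i(\bar p_b)$ for $i\in I_b$. Define
$$W(p):=\max_{\sigma\in C}\big(p\cdot\sigma-G(\sigma)\big),\qquad \Theta(p):=\sum_bF_b(p_b)+W(p).$$

**Proposition 1.** *For every $p\in\mathbb R^{mn}$,*
$$\frac q{2N}\sum_b\sum_{i\in I_b}|u^i(p_b)-\bar u^i|_2^2\ \le\ \Theta(p)-\Theta(\bar p).\tag{2}$$
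*In particular, $\bar p$ minimizes $\Theta$, and the equilibrium schedules are unique.* □

### 2.2 On the Substitutability of Charging Intervals

Consider a battery with charging inputs $w_j^+$, discharging inputs $w_j^-$, net demand $u_j$ and state of charge $x_j$:
$$u_j=w_j^+-w_j^-,\qquad x_j=r_jx_{j-1}+e_j^+w_j^+-w_j^-/e_j^--o_j.\tag{3}$$
Here $x_0$ is given, $r_j\ge0$ is a retention factor, $e_j^\pm>0$ are efficiencies, and $o_j$ is the energy used for driving. As usual in convex models, simultaneous charging and discharging is not excluded. Let
$$f(u):=\min\Big\{\sum_j\varphi_j^+(w_j^+)+\varphi_j^-(w_j^-)+\varphi_j^0(x_j)\ :\ (3)\text{ holds}\Big\}.$$
Each scalar cost is continuous and convex on a compact interval, possibly a single point, and is $+\infty$ elsewhere. These intervals encode plug-in times, power limits, capacities and deadlines.

**Proposition 2.** *Suppose that every agent has a feasible model of this form, with its own parameters and with $2q$-strongly convex $\varphi_j^\pm$. Then Standing Assumptions 1 and 2 hold.* □

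**Remark 1.** This class contains the fleets simulated in [1], including their vehicle-to-grid agents, as well as quadratic penalties on the total delivered energy. It does not contain all the convex sets and quadratic costs allowed by the theory in [1], which need not satisfy Standing Assumption 2. Related polymatroid structure in PEV constraints is exploited in [15]. □

We use substitutability only through the next lemma. Its description of sublattices by pairs of coordinates is classical [13].

**Lemma 1.** *Let $X,Y\subset\mathbb R^n$ be nonempty, compact and convex.*

1. *The set $\operatorname{lat}X$ is compact and convex, and is the smallest sublattice containing $X$. Moreover, $\operatorname{lat}X+\operatorname{lat}Y\subseteq\operatorname{lat}(X+Y)$ and $\operatorname{lat}(\alpha X)=\alpha\operatorname{lat}X$ for $\alpha\in\mathbb R$.*
2. *Let $H$ be nonnegative and submodular on a sublattice containing $X$. If $H\le\beta$ on $X$, then $H\le n^2\beta$ on $\operatorname{lat}X$.* □

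## 3 Exponential Convergence of Network-Constrained Charging Control

The control law works in stages. In each stage it probes all buses in parallel, builds a model of each, and solves one network problem. Its parameters depend only on $m$ and $n$:
$$\theta:=\frac1{16n^2},\qquad M:=2^{10}mn^5,\qquad L:=\lceil\log_2(4M^4)\rceil,\qquad J:=\lceil3n\ln(12M^5)\rceil .$$

### 3.1 The State of the Controller

The state consists of a planned load $\sigma\in C$, a price region $P=\prod_bP_b$, a reference price $\rho\in P$ and an error bound $\Gamma>0$. Each $P_b$ is a convex body and a sublattice. The *regrets* of bus $b$ and of the network with respect to the plan are
$$H_b(p_b):=F_b(p_b)+p_b\cdot\sigma_b-\min_{x\in P_b}\big(F_b(x)+x\cdot\sigma_b\big),\qquad E(p):=W(p)-p\cdot\sigma+G(\sigma).$$
They are convex and nonnegative on $P$, and $H_b$ is submodular. The controller knows $E$, but not $H_b$. The total regret is
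$$\operatorname{gap}(p):=\sum_bH_b(p_b)+E(p)=\Theta(p)+\Psi(\sigma,P),\tag{4}$$
where $\Psi(\sigma,P):=G(\sigma)-\sum_b\min_{x\in P_b}(F_b(x)+x\cdot\sigma_b)$.

**Definition 1.** The state is *admissible* if

- **(a)** $\bar p\in P$ and $\operatorname{gap}(\rho)\le\Gamma$;
- **(b)** for every $b$, the set $\rho_b+(P_b-P_b)/M$ lies in $P_b$, and $H_b\le M\Gamma$ on this set. □

Condition (b) says that every bus is well scaled relative to its own price region, however small $\Gamma$ is.

### 3.2 Modeling One Bus from Its Responses

Fix an admissible state and a bus $b$. Set $\eta:=\Gamma/M^2$ and $T:=2M^2\Gamma$. We use the discount $\pi=\rho_b-p_b$ as the variable, and put
$$Q:=\rho_b-P_b,\qquad B:=Q-Q,\qquad H(\pi):=H_b(\rho_b-\pi).$$
Define a norm and a convex function on load changes $z\in\mathbb R^n$ by
$$\|z\|:=\max_{\pi\in B}\pi\cdot z,\qquad h(z):=\max_{\pi\in Q}\big(\pi\cdot z-H(\pi)+H(0)\big).$$

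The function $h$ is unknown. The following routine extracts information about it, using the center-of-gravity method with an accuracy certificate in the sense of [16].

**Routine $\mathrm{Probe}(z^0,z^1,\kappa)$.** Let $z(s):=z^0+s(z^1-z^0)$ and $Q_1:=Q$. For $k=1,\dots,J$:

1. Let $\pi_k$ be the centroid of $Q_k$, and let $s_k\in\{0,1\}$ maximize $\kappa s-\pi_k\cdot z(s)$.
2. Broadcast $\rho_b-\pi_k$, and set $g_k:=A_b(\rho_b-\pi_k)-\sigma_b-z(s_k)$.
3. Set $Q_{k+1}:=\{\pi\in Q_k:g_k\cdot(\pi_k-\pi)\ge0\}$.

Choose convex weights $\alpha_k$ that minimize $\max_{\pi\in Q}\sum_k\alpha_kg_k\cdot(\pi_k-\pi)$. Return $\bar s:=\sum_k\alpha_ks_k$, $\bar z:=z(\bar s)$ and $\bar\pi:=\sum_k\alpha_k\pi_k$.

**Lemma 2.** *If $\|z^0\|,\|z^1\|\le2T$, the output satisfies*
$$\kappa s-h(z(s))\le\kappa\bar s-h(\bar z)+\eta\qquad\text{for all }s\in[0,1],\tag{5}$$
$$h(y)\ge h(\bar z)+\bar\pi\cdot(y-\bar z)-\eta\qquad\text{for all }y\in\mathbb R^n.\tag{6}$$
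□

We next select a finite set $Z$ of load changes. In each coordinate plane $V_{jl}$, $j<l$, choose an Auerbach basis $v,v'$ for the norm $\|\cdot\|$. This means that
$$\max(|s|,|s'|)\le\|sv+s'v'\|\le|s|+|s'|.$$
The *square of radius $r$* is the curve $\{sv+s'v':\max(|s|,|s'|)=r\}$. We use the radii $r=2^{-k}T$ for $k=0,\dots,L$, and the slopes
$$\mathcal K:=\{0\}\cup\big(\{\pm\eta(1+\theta/2)^k:k=0,1,\dots\}\cap[-2T,2T]\big).$$
For every plane, radius, side $[z^0,z^1]$ of the square, and slope $\kappa\in\mathcal K$, run $\mathrm{Probe}(z^0,z^1,\kappa)$ and add its output $\bar z$ to $Z$.

Each $z\in Z$ now yields an affine function. For $k=1,\dots,L$, let $\pi^k$ be the discount returned by $\mathrm{Probe}(2^{-k}z,2^{-k}z,0)$, and set
$$\ell_z(\pi):=\tfrac12\Big(\pi\cdot z-\sum_{k=1}^L2^{-k}\pi^k\cdot z\Big)-(L+1)\eta .$$
The model of the bus is
$$\hat H_b(p_b):=\max\Big\{0,\ \max_{z\in Z}\ell_z(\rho_b-p_b)\Big\}.\tag{7}$$

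The key estimate is that this lower model also bounds the true regret from above, once the price is moved slightly towards $\rho_b$.

**Lemma 3.** *We have $0\le\hat H_b\le H_b$ on $P_b$. If $p_b\in P_b$ and $\hat H_b(p_b)\le2\Gamma$, then*
$$H_b\Big(\frac{p_b+\theta\rho_b}{1+\theta}\Big)\le4n^2\hat H_b(p_b)+\frac18H_b(\rho_b)+\frac\Gamma{8m}.\tag{8}$$
□

### 3.3 The Control Law

Define the model gap and the price contraction by
$$\Phi(p):=\sum_b\hat H_b(p_b)+E(p),\qquad S(p):=\frac{p+\theta\rho}{1+\theta}.$$

---

**Algorithm 1.** Aggregative control under network constraints

*Initialization:* $\sigma\in\arg\min_CG$, $\ \rho:=0$, $\ P:=[-R,R]^{mn}$, $\ \Gamma:=2RD$.

*Repeat the following stage:*

1. Build the models (7), at all buses in parallel.
2. Compute a saddle point $(\hat p,\sigma^+)$ of
$$\delta:=\min_{p\in P}\max_{y\in C}\ \sum_b\hat H_b(p_b)+p\cdot(y-\sigma)-G(y)+G(\sigma).\tag{9}$$
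Set $\tilde p:=\rho$ if $\delta\ge\theta\Gamma$, and $\tilde p:=\hat p$ otherwise.
3. Let $\Pi:=\{p\in P:\Phi(p)\le2\Gamma\}$, and let $X_b$ be its projection on the prices of bus $b$. For each $b$, choose a point of $\Pi$ whose $b$-th block is the centroid of $X_b$. Let $c$ be the average of these $m$ points.
4. Replace the state by $(\sigma^+,\rho^+,P^+,\Gamma^+)$, where
$$\rho^+:=S\big((1-\tfrac{\theta^2}2)\tilde p+\tfrac{\theta^2}2c\big),\qquad P_b^+:=\operatorname{lat}X_b,\qquad\Gamma^+:=(1-\tfrac\theta2)\Gamma .$$

---

Only Step 1 involves the agents. In Step 2 we have $\delta=\min_P\Phi$. A large $\delta$ certifies that $\sigma^+$ is a better plan, while a small $\delta$ certifies that $S(\hat p)$ is a better price. Steps 3 and 4 restore the scaling condition.

**Lemma 4.** *The initial state is admissible, and each stage maps an admissible state to an admissible state.* □

**Theorem 1** (Exponential convergence under network constraints). *Let Standing Assumptions 1–3 hold, and let $\rho(t)$ be the reference price of Algorithm 1 after $t$ rounds. Then, for all $t\ge0$,*
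$$\frac q{2N}\sum_b\sum_{i\in I_b}\big|u^i(\rho_b(t))-\bar u^i\big|_2^2\ \le\ \Theta(\rho(t))-\min\Theta\ \le\ 4RD\,e^{-t/\tau},\tag{10}$$
*where $\tau$ depends only on $m$ and $n$, and*
$$\tau=O\big(n^7\log^4(mn)\big)$$
*with an absolute implied constant. Moreover, the Euclidean distance from $A(\rho(t))$ to $C$ is at most $\sqrt{8RD/q}\;e^{-t/(2\tau)}$.* □

Treating each vehicle as its own bus and applying Proposition 2 gives the following.

**Corollary 1** (Individual prices). *Consider $N$ vehicles as in Proposition 2, each of which receives its own price and reports its own response. Let Standing Assumption 3 hold with $m=N$, so that the convex joint constraints need not be aggregative. Then (10) holds with $\tau=O(n^7\log^4(Nn))$.* □

**Remark 2.** The controller does not use $q$ or any battery parameter beyond the bound $D$. A mean-square schedule error of $\varepsilon^2$ is reached once $t\ge\tau\ln(8RD/(q\varepsilon^2))$. Thus $R$, $D$ and $q$ enter only through a logarithm. The joint constraints may be redundant, degenerate or nonpolyhedral, and the equilibrium price need not be unique. □

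**Remark 3.** The theorem concerns the responses to the reference price, which is the one to implement when the negotiation stops. The probing prices are only queries, and their responses may violate the joint constraints. We assume exact responses and exact computation at the control unit. □

## 4 Illustrative Example

The outlook of [1] suggests combining an averaged price iteration with a projected gradient step for the multiplier. The following example shows that, with a multiplier step bounded independently of $N$, such a law has no guarantee of the form (10).

Take one bus and one active interval, with $G(\sigma)=\sigma^2/2$ and $C=[0,1-\frac1{2N}]$. All vehicles choose $y\in[0,1]$. Vehicle 1 has cost $y^2/2-3y$, and the others have cost $y^2/2-10y$. At the equilibrium, the price is $5/2$ and $\bar u^1=1/2$. We can therefore take $q=1$, $R=3$ and $D=1$ for every $N$.

Let the energy price start in $[0,1]$ and be averaged with the observed demand, so that it stays in $[0,1]$. Add to it a multiplier with $\lambda(0)=0$ and
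$$\lambda(t+1)=\max\big\{0,\ \lambda(t)+\gamma_t\big(\sigma(t)-1+\tfrac1{2N}\big)\big\},\qquad 0\le\gamma_t\le\gamma,$$
where $\sigma(t)\le1$ is the observed demand. Then $\lambda(t)\le\gamma t/(2N)$. For all $t\le2N/\gamma$, the total price is at most $2$, every vehicle chooses $y=1$, and the mean-square error equals $1/(4N)$.

Under Algorithm 1, with an idle second interval added, this error is at most $24e^{-t/\tau}$, where $\tau$ is an absolute constant.

## 5 Conclusion

For strongly convex, price-taking PEV agents with substitutable demand, known convex network constraints are compatible with exponential convergence at a rate that is uniform over fleets. The time constant is polynomial in the horizon and polylogarithmic in the number of buses. Only bus prices and aggregate bus responses are exchanged.

## 6 Outlook: Towards Practical Control Laws

Theorem 1 is a complexity result, and its constants are large. It improves on the order $mn$ of cutting-plane methods only when $m$ is large compared with $n^6\log^4(mn)$. Algorithm 1 also uses exact centroids, and we have not bounded its computational cost. Natural next steps are to lower the power of $n$, to probe only where the model is inaccurate, and to allow noisy responses.

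## Appendix

We use four standard facts.

- **Grünbaum's inequality** [17]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **Centroid inclusion.** If $g$ is the centroid of a convex body $X\subset\mathbb R^n$, then $-(X-g)\subseteq n(X-g)$. Hence $g+(X-X)/(n+1)\subseteq X$.
- **Auerbach's lemma.** Every normed plane has a basis as in Section 3.2.
- **The minimax theorem** [18]. For a continuous convex–concave function on a product of convex sets, the first of which is compact, $\min\sup=\sup\min$.

### Proof of Proposition 1

Let $F^i(p_b):=\max_y(-p_b\cdot y-f^i(y))$. Strong convexity gives
$$f^i(\bar u^i)+p_b\cdot\bar u^i+F^i(p_b)\ge\tfrac q2|u^i(p_b)-\bar u^i|_2^2 .$$
The left side equals $F^i(p_b)-F^i(\bar p_b)+(p_b-\bar p_b)\cdot\bar u^i$. By (1), $A(\bar p)$ attains the maximum that defines $W(\bar p)$. Hence $W(p)-W(\bar p)\ge(p-\bar p)\cdot A(\bar p)$. Averaging the first inequality over the agents and combining it with the second proves (2). □

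### Proof of Proposition 2

By compactness, $f$ is closed and has bounded domain. It is $q$-strongly convex because $s^2+s'^2\ge(s-s')^2/2$.

Dualize the state equations in (3) with multipliers $\lambda_j$. By the minimax theorem, $F(p):=\max_u(-p\cdot u-f(u))$ equals $\inf_\lambda\Lambda(p,\lambda)$, where
$$\Lambda(p,\lambda)=r_1x_0\lambda_1+\sum_j\Big[(\varphi_j^+)^*(e_j^+\lambda_j-p_j)+(\varphi_j^-)^*\big(p_j-\tfrac{\lambda_j}{e_j^-}\big)+(\varphi_j^0)^*(r_{j+1}\lambda_{j+1}-\lambda_j)-o_j\lambda_j\Big]$$
and $r_{n+1}\lambda_{n+1}:=0$.

A finite convex function of $\alpha s-\alpha's'$, with $\alpha,\alpha'\ge0$, is submodular in $(s,s')$. Thus $\Lambda$ is submodular, and for all $\lambda,\lambda'$,
$$F(p\vee p')+F(p\wedge p')\le\Lambda(p\vee p',\lambda\vee\lambda')+\Lambda(p\wedge p',\lambda\wedge\lambda')\le\Lambda(p,\lambda)+\Lambda(p',\lambda').$$
Taking infima shows that $F$ is submodular; this is the preservation argument of [14]. Summing over the agents of a bus completes the proof. □

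### Proof of Lemma 1

Call the point $x$ in the definition of $\operatorname{lat}X$ a *witness* of $p$ for $(j,l)$. Clearly $X\subseteq\operatorname{lat}X$. Convexity, compactness and the two algebraic properties follow by taking convex combinations, limits, sums and multiples of witnesses. For a negative multiple, interchange $j$ and $l$.

Let $p,p'\in\operatorname{lat}X$. The witness of whichever point has the larger $j$-th coordinate is a witness of $p\vee p'$ for $(j,l)$. The witness of whichever has the smaller $l$-th coordinate is a witness of $p\wedge p'$. So $\operatorname{lat}X$ is a sublattice.

Let $x^{jl}$ be witnesses of $p$. The vector $\bigvee_jx^{jl}$ is at least $p$, and agrees with $p$ in coordinate $l$. Therefore
$$p=\bigwedge_l\bigvee_jx^{jl}.$$
It follows that every sublattice containing $X$ contains $p$.

Finally, a nonnegative submodular $H$ satisfies $\max\{H(x\vee y),H(x\wedge y)\}\le H(x)+H(y)$. Hence $H(p)\le\sum_{j,l}H(x^{jl})\le n^2\beta$. □

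### Proof of Lemma 2

Admissibility gives
$$B/M\subseteq Q\subseteq B,\qquad \min_QH=0,\qquad H(0)\le\Gamma,\qquad H\le M\Gamma\ \text{ on }B/M.\tag{11}$$
Define
$$\mathcal L(\pi,s):=H(\pi)-H(0)-\pi\cdot z(s)+\kappa s .$$
This function is convex in $\pi$ and affine in $s$. Moreover, $g_k=\nabla_\pi\mathcal L(\pi_k,s_k)$, and $s_k$ maximizes $\mathcal L(\pi_k,\cdot)$ on $[0,1]$.

We first claim that
$$\max_{\pi\in Q}\min_k\ g_k\cdot(\pi_k-\pi)\le\eta.\tag{12}$$
Suppose instead that some $\pi^\circ\in Q$ satisfies $g_k\cdot(\pi_k-\pi^\circ)>\eta$ for all $k$. In particular, all $g_k$ are nonzero. For $x\in B/M$, convexity and (11) give
$$g_k\cdot(\pi_k-x)\ge H(\pi_k)-H(x)-(\pi_k-x)\cdot z(s_k)\ge-M\Gamma-2T\ge-3T,$$
where we used $\pi_k-x\in B$.

Put $\mu:=\eta/(6T)=1/(12M^4)$. Since $(1-\mu)\eta-3\mu T\ge0$, the subset $(1-\mu)\pi^\circ+\mu B/M$ of $Q$ survives every cut. Consequently,
$$\operatorname{vol}Q_{J+1}\ge(12M^5)^{-n}\operatorname{vol}Q .$$
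Grünbaum's inequality gives $\operatorname{vol}Q_{J+1}\le(1-1/e)^J\operatorname{vol}Q<e^{-J/3}\operatorname{vol}Q$. This contradicts the choice of $J$, and proves (12).

By (12) and the minimax theorem, the chosen weights satisfy $\sum_k\alpha_kg_k\cdot(\pi_k-\pi)\le\eta$ on $Q$. For all $\pi\in Q$ and $s\in[0,1]$,
$$\mathcal L(\pi_k,s)\le\mathcal L(\pi_k,s_k)\le\mathcal L(\pi,s_k)+g_k\cdot(\pi_k-\pi).$$
Averaging gives $\mathcal L(\bar\pi,s)\le\mathcal L(\pi,\bar s)+\eta$. Since $\min_{\pi\in Q}\mathcal L(\pi,s)=\kappa s-h(z(s))$, we obtain
$$\kappa s-h(z(s))\le\mathcal L(\bar\pi,s)\le\kappa\bar s-h(\bar z)+\eta .$$
This proves (5). At $s=\bar s$, the second inequality reads $H(0)-H(\bar\pi)\ge h(\bar z)-\bar\pi\cdot\bar z-\eta$. Together with $h(y)\ge\bar\pi\cdot y-H(\bar\pi)+H(0)$, it proves (6). □

### Proof of Lemma 3

By (11), $h$ is 1-Lipschitz for $\|\cdot\|$, and
$$h\ge0,\qquad h(0)=H(0),\qquad h(z)\ge\|z\|/M-M\Gamma.\tag{13}$$
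Points on a square of radius $r$ have norm between $r$ and $2r$. Hence Lemma 2 applies to every call of the routine. Our parameters also satisfy
$$2^{-L}\cdot2T\le\eta,\qquad(3L+5)\eta\le\Gamma/M,$$
the latter because $M\ge2^{15}$.

Fix $\pi=\rho_b-p_b\in Q$, and write $\hat H:=\hat H_b(p_b)$.

*Step 1: the affine functions.* Let $z\in Z$, $z_k:=2^{-k}z$ and $U:=\sum_{k=1}^L\pi^k\cdot z_k$. Apply (6) at $z_k$, first with $y=z_{k-1}$ and then with $y=z_{k+1}$:
$$\pi^k\cdot z_k\le h(z_{k-1})-h(z_k)+\eta,\qquad h(z_k)-h(z_{k+1})\le\tfrac12\pi^k\cdot z_k+\eta .$$
Sum over $k=1,\dots,L$. Both $h(z_L)$ and $h(z_{L+1})$ are within $\eta$ of $h(0)$, so
$$U\le h(z)-h(0)+(L+1)\eta,\qquad h(z/2)-h(0)\le U/2+(L+1)\eta .$$
The second inequality gives
$$\ell_z(\pi)\le\pi\cdot z/2-h(z/2)+h(0)\le H(\pi),$$
which proves $0\le\hat H_b\le H_b$. The first gives
$$\pi\cdot z-h(z)+h(0)\le2\hat H+3(L+1)\eta\qquad\text{for all }z\in Z.\tag{14}$$

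*Step 2: from $Z$ to the squares.* Consider a side $z(s)$ of one of the squares. Put $\nu:=\pi\cdot(z^1-z^0)$, so that $|\nu|\le2T$.

If $|\nu|\ge\eta$, choose $\kappa\in\mathcal K$ such that $\omega:=\nu/\kappa\in[1,1+\theta/2]$. Let $\bar s,\bar z$ be the output for this side and slope. By $h\ge0$ and (5),
$$\begin{aligned}\nu s-(1+\tfrac\theta2)h(z(s))&\le\omega\big(\kappa s-h(z(s))\big)\\&\le\omega\big(\kappa\bar s-h(\bar z)+\eta\big)\le\nu\bar s-h(\bar z)+2\eta .\end{aligned}$$
If $|\nu|<\eta$, the inequality between the first and last expressions follows from (5) with $\kappa=0$. Now add $\pi\cdot z^0+h(0)$ and use (14). For every $z$ on any of the squares, we get
$$\pi\cdot z-(1+\tfrac\theta2)h(z)+h(0)\le2\hat H+\Gamma/M.\tag{15}$$

*Step 3: from the squares to the planes.* Assume from now on that $\hat H\le2\Gamma$. Define
$$\psi(z):=\pi\cdot z-(1+\theta)\big(h(z)-h(0)\big),\qquad\beta:=2\hat H+\theta H(0)+\Gamma/M\le6\Gamma .$$
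The function $\psi$ is concave and $\psi(0)=0$. Thus $\psi(z)\le\psi(\alpha z)/\alpha$ for $\alpha\in(0,1]$. By (15), $\psi\le\beta-\frac\theta2h$ on the squares.

We claim that $\psi\le2\beta$ on every plane $V_{jl}$. There are three cases.

- Inside the smallest square, $\|z\|\le\eta$, so $\psi(z)\le3\eta\le\beta$.
- Between the smallest and the largest square, some multiple $\alpha z$ with $\alpha\in[\frac12,1]$ lies on a square. Hence $\psi(z)\le2\beta$.
- On the largest square, (13) gives $h\ge T/M-M\Gamma=M\Gamma$, so $\psi\le6\Gamma-\theta M\Gamma/2\le0$. By concavity, $\psi\le0$ outside this square too.

*Step 4: from the planes to the full price vector.* Let $\pi':=\pi/(1+\theta)\in Q$. For every $z\in V_{jl}$,
$$\min_{x\in Q}\big(H(x)+(\pi'-x)\cdot z\big)=\pi'\cdot z-h(z)+h(0)=\frac{\psi(z)}{1+\theta}\le2\beta .$$
By the minimax theorem, there is a single $x\in Q$ with $H(x)+(\pi'-x)\cdot z\le2\beta$ for all $z\in V_{jl}$. Since $V_{jl}$ is a linear space, this forces
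$$x_j=\pi'_j,\qquad x_l=\pi'_l,\qquad H(x)\le2\beta .$$
This point is a witness for the pairs $(j,l)$, $(l,j)$, $(j,j)$ and $(l,l)$. As $n\ge2$, it follows that $\pi'\in\operatorname{lat}\{x\in Q:H(x)\le2\beta\}$.

The set $Q$ is a sublattice, and $H$ is nonnegative and submodular on it. Lemma 1 therefore gives
$$H(\pi')\le2n^2\beta=4n^2\hat H+\tfrac18H(0)+2n^2\Gamma/M .$$
Since $2n^2/M\le1/(8m)$, this proves (8). □

### Proof of Lemma 4

*Initial state.* We have $\bar p\in P$ and $E(0)=0$. By convexity,
$$\sum_bH_b(0)\le R\,|\sigma-A(0)|_1\le2RD=\Gamma .$$
Likewise, $H_b(p_b)\le2R\,|\sigma_b-A_b(p_b)|_1\le2\Gamma$ throughout $P_b$. Since $(P_b-P_b)/M\subseteq P_b$, the initial state is admissible.

Now take any admissible state. A superscript $+$ refers to the next state.

*Step 1: the new region.* By Lemma 3, $0\le\Phi\le\operatorname{gap}$ on $P$. By (4) and Proposition 1, $\operatorname{gap}(\bar p)\le\operatorname{gap}(\rho)\le\Gamma$. Hence $\Pi$ contains $\bar p$, $\rho$ and the minimizer $\hat p$ of $\Phi$.

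The function $\Phi$ is continuous and convex, $\rho$ is interior to $P$, and $\Phi(\rho)<2\Gamma$. Thus $\Pi$ and all $X_b$ are convex bodies, and the stage is well defined. Convexity also gives $c\in\Pi$ and $S(\Pi)\subseteq\Pi$. By Lemma 1, each $P_b^+$ is a convex body and a sublattice, and
$$\Pi\subseteq P^+\subseteq P .$$
In particular, $P^+$ contains $\bar p$ and $\rho^+$.

*Step 2: the new plan.* The saddle point property in (9) and $\hat H_b\le H_b$ give
$$\delta\le\min_{p\in P}\Big(\sum_bH_b(p_b)+p\cdot(\sigma^+-\sigma)\Big)-G(\sigma^+)+G(\sigma)=\Psi(\sigma,P)-\Psi(\sigma^+,P).$$
Shrinking $P$ cannot increase $\Psi$. Therefore, by (4),
$$\operatorname{gap}^+(p)\le\operatorname{gap}(p)-\delta\le\operatorname{gap}(p)\qquad\text{for all }p\in P^+.\tag{16}$$

*Step 3: the new price.* Let $p\in\Pi$. All terms of $\Phi(p)$ are nonnegative, so (8) applies at every bus. Also, $E(S(p))\le E(p)+\theta E(\rho)$ by convexity and nonnegativity. Summing, and using $\theta\le1/8$ and $\operatorname{gap}(\rho)\le\Gamma$, we obtain
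$$\operatorname{gap}(S(p))\le4n^2\Phi(p)+\Gamma/4\le\Gamma/\theta .\tag{17}$$

If $\delta\ge\theta\Gamma$, then $S(\tilde p)=\rho$, and (16) gives $\operatorname{gap}^+(S(\tilde p))\le(1-\theta)\Gamma$. If $\delta<\theta\Gamma$, then $\Phi(\tilde p)=\delta$, and (16) and (17) give
$$\operatorname{gap}^+(S(\tilde p))\le4n^2\theta\Gamma+\Gamma/4=\Gamma/2\le(1-\theta)\Gamma .$$
In both cases, since $S$ is affine and $\operatorname{gap}^+$ is convex,
$$\operatorname{gap}^+(\rho^+)\le(1-\theta)\Gamma+\frac{\theta^2}2\cdot\frac\Gamma\theta=\Gamma^+ .$$
This proves condition (a).

*Step 4: the scaling condition.* The point $c_b$ is an average of $m$ points of $X_b$, one of which is its centroid. The centroid inclusion gives
$$c_b+\frac{X_b-X_b}{m(n+1)}\subseteq X_b .$$
Let $Y_b\subseteq X_b$ be the projection of $S(\Pi)$ on bus $b$. Our parameters satisfy
$$\frac{\theta^2/2}{(1+\theta)\,m(n+1)}\ge\frac1M .$$
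Since $\tilde p_b\in X_b$, the definition of $\rho^+$ then yields $\rho_b^++(X_b-X_b)/M\subseteq Y_b$. By the first part of Lemma 1,
$$\rho_b^++(P_b^+-P_b^+)/M\ \subseteq\ \operatorname{lat}Y_b\ \subseteq\ P_b^+ .$$

All terms of $\operatorname{gap}^+$ are nonnegative on $P^+$. Hence (16) and (17) imply $H_b^+\le\Gamma/\theta$ on $Y_b$. By the second part of Lemma 1,
$$H_b^+\le n^2\Gamma/\theta=16n^4\Gamma\le M\Gamma^+\qquad\text{on }\operatorname{lat}Y_b .$$
This proves condition (b). □

### Proof of Theorem 1

By Lemma 4, the state after $k$ stages is admissible, with $\Gamma=2RD(1-\theta/2)^k$. Since $\bar p\in P$, we have $\operatorname{gap}(\bar p)\ge0$. Thus, by (4),
$$\Theta(\rho)-\Theta(\bar p)=\operatorname{gap}(\rho)-\operatorname{gap}(\bar p)\le2RD\,e^{-k\theta/2}.$$

It remains to count rounds. Each bus uses $\binom n2$ planes, $4(L+1)$ sides per plane and $|\mathcal K|$ slopes per side. Each combination takes one call of the routine to find $z$, and $L$ further calls to form $\ell_z$. Every call takes $J$ rounds, and all buses are probed simultaneously. A stage therefore takes at most
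$$t_{\rm s}:=\tbinom n2\cdot4(L+1)^2\,|\mathcal K|\,J$$
rounds.

Because $2T/\eta=4M^4$, the number $|\mathcal K|=O(n^2L)$ is the same in every stage. Also $J=O(nL)$ and $L=O(\log(mn))$. Hence $t_{\rm s}=O(n^5\log^4(mn))$.

After $t$ rounds, at least $t/t_{\rm s}-1$ stages are complete. Since $e^{\theta/2}\le2$, the second inequality in (10) holds with
$$\tau:=2t_{\rm s}/\theta=O\big(n^7\log^4(mn)\big).$$
The first inequality is Proposition 1.

Finally, $A(\bar p)\in C$ and
$$|A(\rho)-A(\bar p)|_2\le\frac1N\sum_b\sum_{i\in I_b}|u^i(\rho_b)-\bar u^i|_2 .$$
The distance bound follows from (10) and the Cauchy–Schwarz inequality. □

## References

1. S. Grammatico, Fast convergence in electric vehicle smart charging. Book chapter (Chapter 6).
2. Z. Ma, D. Callaway, I. Hiskens, Decentralized charging control of large populations of plug-in electric vehicles. *IEEE Trans. Control Syst. Technol.* 21 (2013).
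3. L. Gan, U. Topcu, S. Low, Optimal decentralized protocol for electric vehicle charging. *IEEE Trans. Power Syst.* 28 (2013).
4. D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, J. Lygeros, Nash and Wardrop equilibria in aggregative games with coupling constraints. arXiv:1702.08789.
5. G. Belgioioso, S. Grammatico, Semi-decentralized generalized Nash equilibrium seeking in monotone aggregative games. arXiv:2003.04031.
6. M. Bianchi, E. Benenati, S. Grammatico, Linear convergence in time-varying generalized Nash equilibrium problems. arXiv:2304.09593.
7. G. Carnevale, F. Fabiani, F. Fele, K. Margellos, G. Notarstefano, Tracking-based distributed equilibrium seeking for aggregative games. arXiv:2210.14547.
8. M. Meng, X. Li, Linear last-iterate convergence for continuous games with coupled inequality constraints. arXiv:2207.13924.
9. R. Paes Leme, S. C. Wong, Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032.
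10. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
11. K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu, Decomposable submodular function minimization via maximum flow. arXiv:2103.03868.
12. N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh, On the approximation of submodular functions. Preprint (2013).
13. D. Topkis, The structure of sublattices of the product of $n$ lattices. *Pacific J. Math.* 65 (1976).
14. D. Topkis, Minimizing a submodular function on a lattice. *Oper. Res.* 26 (1978).
15. H. Arvis, O. Beaude, N. Gast, S. Gaubert, B. Gaujal, Efficient integration of an electric vehicle population in unit commitment models using submodular optimization. arXiv:2511.11191.
16. A. Nemirovski, S. Onn, U. Rothblum, Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010).
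17. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).
18. M. Sion, On general minimax theorems. *Pacific J. Math.* 8 (1958).
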